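# GENERALIZED STRONGLY NONLINEAR QUASIVARIATIONAL INEQUALITIES WITHOUT A JOINT SMALLNESS CONDITION: BALLS, SEGMENTS AND THE PLANE

Claude

*Autonomous unpublished manuscript*

We consider Ding's quasivariational inequality with moving set $m(x)+K$ in a real Hilbert space $H$ of dimension at least two. The data are Lipschitz, $T$ and $g$ are strongly monotone, and $A$ is compact-valued. We assume only that the Lipschitz constants of $A$ and $m$ are below the monotonicity constants of $T$ and $g$, respectively. We prove that all such problems are solvable if and only if $K$ is the whole space, a ball or a segment, or $K$ is bounded and $\dim H=2$. Every other closed convex set admits a counterexample in which $A$ has at most three values at each point. For $g=I$ we also find a smallness condition that suffices for all $K$. When the Lipschitz bound on $A$ is positive, its constant is optimal for each polytope of dimension at least two in $\mathbb R^n$, $n\ge4$.

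## 1. INTRODUCTION

Existence theorems for quasivariational inequalities with a moving set $m(x)+K$ usually come from a contraction principle or from a topological fixed point theorem. Ding [2] took the first route for a problem with an $\alpha$-strongly monotone, $\beta$-Lipschitz operator $T$, a compact-valued $\gamma$-Lipschitz perturbation $A$ and a $\mu$-Lipschitz mapping $m$. The proof of his Theorem 3.3 requires

$$2\mu+\sqrt{1-2\rho\alpha+\rho^2\beta^2}+\rho\gamma<1\quad\text{for some }\rho>0. \tag{1}$$

For $A=0$, Nesterov and Scrimali [4] reached the condition $\mu<\alpha/\beta$. Wachsmuth [8] derived it by the substitution $y=x-m(x)$, improved it for gradient operators, and showed by linear examples that such bounds are sharp when $K$ is arbitrary.

The topological route, taken by Chan and Pang [1] among others, needs no condition of this kind. It uses compactness together with convex or contractible values. The values of Ding's mapping $A$ are arbitrary compact sets, and Strother [7] and O'Neill [5] showed that Brouwer's theorem fails for continuous mappings with such values. It is therefore unclear, even for a compact $K\subset\mathbb R^3$, whether (1) can be relaxed to the separate inequalities $\gamma<\alpha$ and $\mu<1$.

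In this paper we answer this question for every closed convex set. If $\dim H\ge3$, the relaxation is possible exactly for the whole space, balls and segments. It fails for a triangle in $\mathbb R^3$ and for every non-spherical ellipsoid there, however nearly round. If $\dim H=2$, it is possible exactly for the whole plane and the bounded sets. We know of no earlier classification of this kind.

We also locate the threshold for polytopes. For $\alpha=\beta=1$ and $0<\gamma,\mu<1$, the results compare as follows.

- Condition (1) reads $2\mu+\gamma<1$.
- For a cube in $\mathbb R^4$, solutions always exist if $\mu^2+\gamma^2<1$ and need not exist if $\mu^2+\gamma^2>1$.
- For a ball, solutions always exist.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space with $\dim H\ge2$, identified with its dual, and let $C(H)$ be the family of its nonempty compact subsets. Lipschitz constants of mappings into $C(H)$ refer to the Hausdorff metric. Throughout, $K$ is nonempty, closed and convex, $P_K$ is the projection onto $K$, and $N_K(y)$ is the outer normal cone, which is empty for $y\notin K$. A *segment* is bounded and may be a single point.

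Given $T,g,m:H\to H$ and $A:H\to C(H)$, the problem of [2] is to find $x\in H$ and $v\in A(x)$ such that $g(x)\in m(x)+K$ and

$$\langle Tx-v,\,z-g(x)\rangle\ge0\quad\text{for all }z\in m(x)+K.$$

With $G=g-m$, this reads

$$v\in A(x),\qquad v-Tx\in N_K(Gx). \tag{2}$$

We take $T$ single-valued, as every monotone Hausdorff-continuous mapping on $H$ is.

*Definition 2.1* — The data are *admissible* if $T$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, $g$ is $\lambda$-strongly monotone and Lipschitz, $A$ is $\gamma$-Lipschitz, $m$ is $\mu$-Lipschitz, and

$$\gamma<\alpha,\qquad\mu<\lambda.$$

The set $K$ is *unconditional* if (2) has a solution for all admissible data.

The first inequality is needed already for $K=H$, and the second for $K=\{0\}$. For admissible data, $G$ is strongly monotone and Lipschitz.

The next three lemmas are standard. The first is the local form of the iteration in [3].

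*Lemma 2.1* — Let $F$ be a $q$-Lipschitz mapping from a closed ball $B(x_0,r)$ into $C(H)$, with $q<1$. If $\operatorname{dist}(x_0,F(x_0))\le(1-q)r$, then $F$ has a fixed point in the ball.

*Lemma 2.2* — If $M:H\to H$ is strongly monotone and Lipschitz, so is $M^{-1}$. For every closed proper convex $f$, the mapping $(M+\partial f)^{-1}$ is single-valued and Lipschitz on $H$. For $T$ and $A$ as in Definition 2.1, on any subset of $H$, the mapping $I-\rho(T-A)$ has Lipschitz constant at most

$$k(\rho)=\sqrt{1-2\rho\alpha+\rho^2\beta^2}+\rho\gamma,$$

which is less than $1$ for small $\rho>0$.

*Lemma 2.3* ([6], Chapter 7 and Theorem 12.35) — Epi-convergence of closed proper convex functions on $\mathbb R^2$ is metrizable. A sequence with $f_j\ge0=f_j(0)$ has a subsequence that epi-converges to such a function. If $f_j$ epi-converges to a proper $f$, then $f\le\liminf f_j$ pointwise, and the graphs of $\partial f_j$ converge to the graph of $\partial f$ in the Painlevé–Kuratowski sense. If $f$ is also finite everywhere, then $f_j\to f$ locally uniformly.

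*Definition 2.2* — The set $K$ is *obstructed* if there are a strongly monotone Lipschitz mapping $M:H\to H$ and a mapping $A:H\to C(H)$ such that

$$\big(A(My)-My\big)\cap N_K(y)=\emptyset\quad\text{for all }y\in K, \tag{3}$$

where $A$ has Lipschitz constant less than $1$, bounded range, and at most three points in each value.

This property is invariant under similarities. For a finite-dimensional subspace $E$, let $K_E$ be the closure of $P_E(K)$.

*Lemma 2.4* — (a) If $K$ is obstructed, then (2) has no solution for some admissible data with $T=g=I$ and at most three points in each value of $A$.

(b) If $K_E$ is obstructed in $E$, then $K$ is obstructed in $H$.

PROOF : (a) For small $\varepsilon>0$, the mapping $m(x)=x-M^{-1}(\varepsilon x)$ is a contraction. Use the perturbation $\varepsilon^{-1}A(\varepsilon x)$. If $x$ solved (2), then $y=M^{-1}(\varepsilon x)$ would violate (3).

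(b) Write $y=y'+y''\in E\oplus E^\perp$, and let $(M,A)$ obstruct $K_E$. Consider the mappings $y\mapsto My'+\varepsilon y''$ and $x\mapsto A(x')$. Suppose that (3) fails for them for every $\varepsilon>0$. Then there are $y_\varepsilon\in K$ and $v_\varepsilon\in A(My_\varepsilon')$ such that, for all $z\in K$,

$$\langle v_\varepsilon-My'_\varepsilon,\,z'-y'_\varepsilon\rangle\le\varepsilon\langle y''_\varepsilon,\,z''-y''_\varepsilon\rangle\le\varepsilon|z''|^2/4.$$

Fixing one $z$ and using strong monotonicity shows that $y'_\varepsilon$ stays bounded as $\varepsilon\to0$. A cluster point of $(y'_\varepsilon,v_\varepsilon)$ then violates (3) for $K_E$. ∎

*Definition 2.3* — Let $K\subset\mathbb R^3=\mathbb R^2\times\mathbb R$. A closed proper convex function $f$ on $\mathbb R^2$ is a *flat limit* of $K$ if it is the epi-limit of functions

$$f_j(u)=s_j^{-1}\inf\{t:(u,t)\in K_j\}, \tag{4}$$

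where $s_j\to0^+$ and each $K_j\subset\{t\ge0\}$ is similar to $K$. We call $f$ *round* if $f(u)=k|u|^2+\langle b,u\rangle+c$ on all of $\mathbb R^2$, with $k\ge0$.

If $f$ is a flat limit, so is $\kappa f(u_0+r\,\cdot)$ for $\kappa,r>0$. By a diagonal argument, proper epi-limits of flat limits are flat limits.

## 3. MAIN RESULTS

We begin with two existence theorems. We then show that a flat limit that is not round produces a counterexample, provided that its domain has interior. This leads to the classification in Theorem 3.6. The threshold for polytopes comes last.

*Theorem 3.1* — The space $H$, every segment and every closed ball are unconditional.

PROOF : For $K=H$, apply Lemma 2.1 to $I-\rho(T-A)$.

For $K=[y_0,y_0+d]$, put $x(t)=G^{-1}(y_0+td)$ and

$$\varphi(t)=\max_{v\in A(x(t))}\langle v-Tx(t),d\rangle.$$

This function is continuous. Hence $\varphi(0)\le0$, or $\varphi(1)\ge0$, or $\varphi$ vanishes in $(0,1)$. Each alternative gives a solution.

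For a ball, we add a constant to $m$ and assume that $K=B(0,r)$ with $r>0$. Choose $\rho>0$ and $q<1$ so that all the mappings

$$F_t(x)=x-\rho\big[(1-t)(Tx-A(x))+tGx\big],\qquad0\le t\le1,$$

are $q$-Lipschitz. Their union $F$ is compact-valued and $q$-Lipschitz, so its fixed point set $X$ is closed and bounded. Each $x\in X$ belongs to $F^j(x)$, and so lies within $q^j|x|$ of the compact set $F^j(0)$. Thus $X$ is compact.

Let $x_0$ be a fixed point of $F_0$. If $|Gx_0|\le r$, it solves (2). Suppose that $|Gx_0|>r$. For $x\in X$, the sets $F_t(x)$ are uniformly Lipschitz in $t$. Given $N$, Lemma 2.1 therefore yields fixed points $x_i$ of $F_{i/N}$ with $|x_{i+1}-x_i|\le C/N$, where $C$ is independent of $N$.

Since $Gx_N=0$, the compact set $\{|Gx|:x\in X\}$ comes arbitrarily close to $r$, and so contains $r$. Take $x\in F_t(x)$ with $|Gx|=r$. Then $t<1$, and some $v\in A(x)$ satisfies

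$$v-Tx=\frac t{1-t}\,Gx\in N_K(Gx).\qquad∎$$

*Theorem 3.2* — If $\dim H=2$, every bounded $K$ is unconditional.

PROOF : Put $M=G^{-1}$. By Lemma 2.2, each $x$ has a unique representation $x=My+w$ with $w\in N_K(y)$, and $w=w(x)$ is continuous. Where $w\ne0$, let $n(x)=w/|w|$. By uniqueness, $n$ is constant on the ray $\{x+tn(x):t>-|w(x)|\}$.

We claim that $n$ is monotone and Lipschitz near each $x_0$ with $w(x_0)\neq0$. Put $\delta=|w(x_0)|/2$. Take a ball about $x_0$, of diameter less than $\delta$, on which $|w|>\delta$ and any two values of $n$ have positive inner product.

Let $x,x'$ lie in this ball, with $n=n(x)\ne n'=n(x')$. Because we are in the plane, we can write $x=z+an$ and $x'=z+a'n'$ for some $z$. If $a,a'\le\delta$, then $n=n(z)=n'$, so we may assume that $a>\delta$. Then $a'>0$, since otherwise $|x-x'|\ge a$. Hence

$$\langle x-x',n-n'\rangle=\tfrac12(a+a')|n-n'|^2\ge\tfrac12\delta|n-n'|^2,$$

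which proves the claim.

Let $S$ be the closed set of quadruples $(y,n,t,\ell)$ such that $n\in N_K(y)$, $|n|=1$, $t,\ell\ge0$ and

$$\ell n\in A(x)-Tx,\qquad\text{where }x=My+tn.$$

Taking the inner product with $n$ and comparing $x$ with $My$ gives

$$\ell+(\alpha-\gamma)t\le\max\{|v-TMz|:z\in K,\ v\in A(Mz)\}.$$

So $S$ is compact. By Theorem 3.1 there is an $x$ with $Tx\in A(x)$. If $w(x)=0$, it solves (2). Otherwise $S$ is nonempty, and we choose a point of $S$ with maximal $\ell$.

Suppose that $t>0$ at this point. By the claim, the mappings $T+\ell'n(\cdot)$, $\ell\le\ell'\le\ell+1$, are $\alpha$-strongly monotone and uniformly Lipschitz on a ball about $x=My+tn$. For small $\rho$, the mappings $I-\rho(T+\ell'n-A)$ are therefore uniform contractions on this ball. Their values at $x$ are at distance at most $\rho(\ell'-\ell)$ from $x$. Lemma 2.1 gives a point of $S$ with $\ell'>\ell$, a contradiction. Thus $t=0$, and $x$ solves (2). ∎

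The counterexamples rest on the following construction. It uses O'Neill's observation [5] that mappings with one, two or three values can escape the fixed point index. Here the mappings must also be contractions.

*Lemma 3.1* — Let $f$ be either a finite convex function on $\mathbb R^2$ that is not round, or the indicator function of a closed half-plane. Then there are a strongly monotone linear mapping $L$ of $\mathbb R^2$, a Lipschitz function $\zeta:\mathbb R^2\to\mathbb R$ and nonempty sets $B_s(x)\subset\mathbb R^2$ ($s\in\mathbb R$, $x\in\mathbb R^2$) such that:

(i) the sets $B_s(x)$ are uniformly bounded and have at most three points;

(ii) they are uniformly Lipschitz in $s$, and $q$-Lipschitz in $x$ for a fixed $q<1$;

(iii) $B_{\zeta(u)}(Lu)\cap(Lu+\partial f(u))=\emptyset$ for all $u$.

PROOF : *Step 1: two chords.* We find a quarter turn $J$ and points $(u_0,p_0)$, $(u_1,p_1)$ of the graph of $\partial f$ with

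$$\langle J\Delta u,\Delta p\rangle<0,\qquad\text{where }\Delta u=u_1-u_0,\quad\Delta p=p_1-p_0. \tag{5}$$

We also find a second such pair, for the same $J$, whose chord $[u_0',u_1']$ is disjoint from $[u_0,u_1]$.

For the half-plane, take a boundary point $u_0$ with its unit normal $p_0$, and an interior point $u_1$ off the normal line, with $p_1=0$. A translation along the boundary gives the second pair.

For finite $f$, suppose that $\Delta p$ is a multiple of $\Delta u$ for all pairs of points of differentiability. Summing around a nondegenerate triangle shows that its three multipliers agree. It follows that $\nabla f(u)=2ku+b$ wherever the gradient exists, so $f$ is round, contrary to assumption. Hence (5) holds for some such pair and one of the two quarter turns. The gradient is continuous on its dense domain, so moving both points slightly to one side of their line gives the second pair.

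*Step 2: two expanded segments.* Let $L=\kappa(J+\varepsilon I)$, where $\varepsilon>0$ is fixed so small that $\langle L\Delta u,\Delta p\rangle<0$ for both pairs. Put

$$U=(L+\partial f)^{-1},\qquad c_i=Lu_i+p_i.$$

For large $\kappa$ we have

$$|c_1-c_0|<|L\Delta u|. \tag{6}$$

Let $\bar u,\bar p,\bar c$ be the convex combinations of the $u_i,p_i,c_i$ with weights $1-t$ and $t$. Averaging the two monotonicity inequalities for $\partial f$ between $U(\bar c)$ and $u_i$ gives

$$\kappa\varepsilon\,|U(\bar c)-\bar u|^2\le t(1-t)\langle\Delta p,\Delta u\rangle.$$

We may therefore fix $\kappa$ so large that (6) holds for both pairs, and that $U([c_0,c_1])$ and $U([c_0',c_1'])$ have disjoint convex hulls. We now work with the first pair. Primes denote the same objects for the second.

*Step 3: covering a constant by two branches.* Put $e=L\Delta u/|L\Delta u|$ and $\psi(c)=\langle LU(c),e\rangle$. Choose a subsegment $\sigma(t)=(1-t)a_0+ta_1$ of $[c_0,c_1]$ such that

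$$\psi(c_0)=\psi(a_0)<\psi(\sigma(t))<\psi(a_1)=\psi(c_1)\qquad(0<t<1). \tag{7}$$

By (6), there is $\eta>0$ with $\psi(a_1)-\psi(a_0)-2\eta>|a_1-a_0|$. Let $\theta(x)$ be the truncation to $[0,1]$ of

$$\frac{\langle x,e\rangle-\psi(a_0)-\eta}{\psi(a_1)-\psi(a_0)-2\eta}.$$

Then $\sigma\circ\theta$ is a contraction. For some $\delta\in(0,\frac12)$, the number $\theta(LU(\sigma(t)))$ equals $0$ for $t\le\delta$ and $1$ for $t\ge1-\delta$. Set

$$b=\sigma(\tfrac12),\qquad Z=\operatorname{conv}U(\sigma([\delta,1-\delta])).$$

The set $Z$ is compact, contains $U(b)$ and is disjoint from $Z'$. By (7), it contains neither $U(a_0)$ nor $U(a_1)$.

For $0\le\tau\le\frac12$, define

$$D_\tau(x)=\big\{\sigma(\min\{\theta(x),\tau\}),\ \sigma(\max\{\theta(x),1-\tau\})\big\}.$$

Then $D_0(x)=\{a_0,a_1\}$ and $b\in D_{1/2}(x)$ for every $x$. Moreover,

$$c\in D_\tau(LU(c))\quad\Longrightarrow\quad c\in\{a_0,a_1\}\ \text{ or }\ U(c)\in Z. \tag{8}$$

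Indeed, on the first branch $c=\sigma(t)$ with $t\le\frac12$ and $t\le\theta(LU(\sigma(t)))$, which forces $t=0$ or $t>\delta$. The second branch is symmetric.

*Step 4: paths.* The set $\operatorname{dom}f\setminus Z$ is connected, since each of its points starts a ray in $\operatorname{dom}f$ that misses $Z$. The open set $\{c:U(c)\notin Z\}$ is then connected too. For finite $f$, this holds because $U$ is a proper continuous surjection with convex fibres $Lu+\partial f(u)$. For the half-plane, the set consists of $L(\operatorname{dom}f\setminus Z)$ with rays attached.

Hence this open set contains polygonal paths $\pi_0,\pi_1$, parametrized by $[0,1]$, from $b'$ to $a_0$ and $a_1$. Let $\Pi$ be the image of these paths under $U$. It is compact and disjoint from $Z$.

*Step 5: the family.* Define

$$B_s(x)=\begin{cases}\{b,\pi_0(s),\pi_1(s)\},&0\le s\le1,\\ \{b\}\cup D_{(s-1)/2}(x),&1\le s\le2,\\ D_{(3-s)/2}(x),&2\le s\le3,\\ \{a_0,a_1\},&s\ge3.\end{cases}$$

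The formulas agree at $s=2$ because $b\in D_{1/2}(x)$. Define $B_{-s}$ in the same way, with the two pairs exchanged. Both definitions give $B_0=\{b,b'\}$, and (i) and (ii) hold.

Choose $r>0$ smaller than $\operatorname{dist}(Z,\Pi)$, $\operatorname{dist}(Z',\Pi')$ and $\frac12\operatorname{dist}(Z,Z')$. Put

$$\zeta(u)=3\big(1-\operatorname{dist}(u,Z)/r\big)_+-3\big(1-\operatorname{dist}(u,Z')/r\big)_+.$$

If (iii) fails, then $c\in B_s(Lu)$ for some $c$, with $u=U(c)$ and $s=\zeta(u)$.

If $s=0$, then $c\in\{b,b'\}$. Thus $u\in Z\cup Z'$ and $s=\pm3$, a contradiction.

If $s>0$, then $\operatorname{dist}(u,Z)<r$, so $u\notin\Pi$. The definition of $B_s$ and (8) give $u\in Z$. Hence $s=3$ and $c\in\{a_0,a_1\}$, so that $u\in\Pi$, again a contradiction. The case $s<0$ is symmetric. ∎

The parameter $s$ will now become a third coordinate.

*Theorem 3.3* — If $K\subset\mathbb R^3$ has a flat limit $f$ that is not round and whose domain has nonempty interior, then $K$ is obstructed.

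PROOF : Suppose first that $f$ is not finite everywhere. As $\kappa\to0^+$, the functions $\kappa f$ epi-converge to the indicator of $\overline{\operatorname{dom}f}$. Dilating about a boundary point with a unique supporting line then gives the indicator of a half-plane as a flat limit. So we may assume that Lemma 3.1 applies to $f$.

On $\mathbb R^2\times\mathbb R$, define

$$A(x,\xi)=B_{\xi/R}(x)\times\{0\},\qquad M(u,t)=(Lu,\ R\zeta(u)+R't).$$

The Lipschitz constant of $A$ is at most $(q^2+C^2/R^2)^{1/2}$, where $C$ is the Lipschitz constant of $B_s$ in $s$. Fix $R$ so that this is less than $1$. Then fix $R'$ so large that $M$ is strongly monotone.

Let $K_j,s_j,f_j$ be as in (4), and let $e_3=(0,0,1)$. We claim that $(M,\,A-e_3/s_j)$ obstructs $K_j$ for some $j$. Otherwise there are $y_j\in K_j$ and $v_j\in A(My_j)$ with

$$w_j-e_3/s_j\in N_{K_j}(y_j),\qquad w_j=v_j-My_j. \tag{9}$$

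Note that $f_j(u_j)$ is bounded along any bounded sequence $(u_j,p_j)$ in the graphs of $\partial f_j$. This follows from $f_j\ge0$ and the subgradient inequality, since epi-convergence provides a bounded sequence on which the $f_j$ are bounded.

By Lemma 2.3 there is a bounded sequence $(\bar u_j,\bar p_j)$ in these graphs. The points $\bar y_j=(\bar u_j,s_jf_j(\bar u_j))$ are bounded, and $(\bar p_j,0)-e_3/s_j\in N_{K_j}(\bar y_j)$. Monotonicity of the normal cone gives

$$\langle v_j-My_j-(\bar p_j,0),\ y_j-\bar y_j\rangle\ge0.$$

Hence $y_j$ and $w_j=(w_j',w_j'')\in\mathbb R^2\times\mathbb R$ are bounded.

For large $j$, the normal vector in (9) has negative last coordinate. Therefore

$$y_j=(u_j,s_jf_j(u_j)),\qquad\frac{w_j'}{1-s_jw_j''}\in\partial f_j(u_j).$$

Along a subsequence, $y_j\to(u,0)$ and $v_j\to(c,0)$. In the limit, $c-Lu\in\partial f(u)$ and $c\in B_{\zeta(u)}(Lu)$. This contradicts Lemma 3.1(iii). ∎

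The next proof is a version, without smoothness assumptions, of the classical fact that a surface consisting of umbilics is planar or spherical.

*Theorem 3.4* — If $K\subset\mathbb R^3$ is not obstructed, then $\dim K\le1$, or $K$ contains a plane, or $K$ is a ball.

PROOF : Assume that $\dim K\ge2$ and that $K$ contains no plane. By Theorem 3.3,

$$\text{every flat limit whose domain has interior is round.} \tag{10}$$

For a unit vector $n\in N_K(y)$ and $u\in n^\perp$, put

$$F_{y,n}(u)=\inf\{t:y+u-tn\in K\},\qquad\omega(y,n,r)=\frac1r\sup_{|u|\le r}F_{y,n}(u).$$

We identify $n^\perp$ isometrically with $\mathbb R^2$. By convexity, $\omega$ is nondecreasing in $r$.

As $s\to0^+$, the functions $F_{y,n}/s$ epi-converge to the indicator of the face exposed by $n$. By (10), no such face is two-dimensional. In particular, $K$ has interior and $\omega>0$.

Let $W$ be the set of boundary points with a unique unit normal. It is nonempty, since convex functions are differentiable almost everywhere. If $\inf_r\omega(y,n,r)=0$, the tangent cone at $y$ contains $n^\perp$, so $y\in W$.

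*Step 1: nearly flat pieces.* Suppose that $\omega_j=\omega(y_j,n_j,r_j)\to0$. Then

$$f_j(u):=\frac{F_{y_j,n_j}(r_ju)}{r_j\omega_j}\longrightarrow|u|^2\quad\text{locally uniformly}. \tag{11}$$

Indeed, every subsequential epi-limit $f$ is a flat limit with $f\ge0=f(0)$ and $f\le1$ on the unit disc. By (10), $f=k|u|^2$. The convergence is then locally uniform, and the normalization forces $k=1$.

Consequently there is $\eta>0$ such that $\omega(y,n,r)\le\eta$ implies $\omega(y,n,r/2)\le\frac23\omega(y,n,r)$. By iteration, $\omega(y,n,r)\le\eta$ implies $y\in W$.

*Step 2: $W$ is open in $\partial K$.* Let $y_j\to y\in W$, let $n_j\in N_K(y_j)$ be unit vectors, and let $r_j\to0$. Then $n_j$ tends to the normal $n$ at $y$.

The tangent cone at $y$ is a half-space. So, given $\varepsilon>0$, the disc $\{y+u-\varepsilon rn:u\perp n,\ |u|\le r\}$ lies in the interior of $K$ for some $r>0$. For large $j$, the corresponding disc at $(y_j,n_j)$ does too. Hence $\omega(y_j,n_j,r_j)\to0$.

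By Step 1, $W$ is open in $\partial K$. It is therefore a $C^1$ surface.

*Step 3: $W$ is locally spherical.* Let $y_j\ne y_j'$ be boundary points tending to the same point of $W$, with unit normals $n_j,n_j'$. For large $j$ we can write

$$y_j'=y_j+r_je_j-F_{y_j,n_j}(r_je_j)\,n_j,\qquad e_j\perp n_j,\quad|e_j|=1,\quad r_j\to0^+.$$

By Step 2, (11) applies. The vector $n_j'$ is a positive multiple of $n_j+\omega_jp_j$, where $p_j\in\partial f_j(e_j)$, and $p_j-2e_j\to0$. Thus, for large $j$,

$$n_j'\ne n_j,\qquad\text{and}\qquad\angle(y_j'-y_j,\ n_j'-n_j)\to0. \tag{12}$$

So the Gauss map is locally injective on $W$. By invariance of domain, it has continuous local inverses $y(n)$, defined on small spherical caps.

Join two points $n,n'$ of such a cap by a great circle arc with pole $e$. Let $\Delta y$ denote the increments of $y(\cdot)$ over a fine partition of the arc. By (12) and compactness, $|\langle\Delta y,e\rangle|=o(|\Delta y|)$ uniformly as the mesh tends to zero. Since the arc is short, also $|\Delta y|\le2\langle\Delta y,\tau\rangle$ for a fixed unit tangent $\tau$ of the arc. Hence $\sum|\Delta y|$ stays bounded, and summation gives $\langle y(n')-y(n),e\rangle=0$.

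It follows that the normal lines at the points $y(n)$ meet pairwise. They are not coplanar, so they pass through one point $c$. Then $|y-c|^2$ has zero differential on this piece of $W$, which therefore lies on a sphere.

*Step 4: the sphere is complete.* By Step 3, a component $W_0$ of $W$ is an open subset of a sphere $\Sigma$. By convexity, the outer normals of $\Sigma$ and $K$ agree on $W_0$.

Suppose that $W_0\ne\Sigma$. Then some open spherical cap in $W_0$ has a point $y\notin W_0$ on its rim. Since $W_0$ is closed in $W$, we have $y\notin W$. The outer normal $n$ of $\Sigma$ at $y$ belongs to $N_K(y)$.

For some $r_j\to0$, the functions $F_{y,n}(r_ju)/r_j^2$ epi-converge to a flat limit. Because of the cap, this limit is finite on an open half-plane. By (10) it is finite everywhere, so $\omega(y,n,r_j)=O(r_j)$. Hence $y\in W$, a contradiction.

Thus $W_0=\Sigma$, and $K$ is a ball. ∎

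*Theorem 3.5* — If $K\ne H$ contains a ray, then (2) has no solution for some admissible data with $g=I$, linear $T$ and $m$, and constant single-valued $A$.

PROOF : Choose a unit recession direction $d$ of $K$ and a unit vector $n$ with $h=\sup_K\langle n,\cdot\rangle<\infty$. We can arrange that $n\ne-d$. Indeed, if $-d$ is the only choice for $n$, then $K$ is a half-space, and we replace $d$ by a direction parallel to its boundary.

Let $Q$ rotate $\operatorname{span}\{n,d\}$ through an acute angle, fix the orthogonal complement, and satisfy $Q^2n=d$. For small $\varepsilon>0$, the data

$$T=Q,\qquad m=I-\varepsilon Q^{-1},\qquad A\equiv\{(1+h/\varepsilon)d\}$$

are admissible. If $y=Gx\in K$, then $\langle Tx,d\rangle=\langle y,n\rangle/\varepsilon\le h/\varepsilon$. Thus $\langle v-Tx,d\rangle\ge1$, and $v-Tx$ is not a normal vector of $K$. ∎

*Remark 3.1* : This adapts to a general set the type of linear example used in [8]. It shows that $\{0\}$ and $H$ are the only unconditional cones. A joint condition on the constants is therefore needed for quasicomplementarity problems over every other cone.

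*Theorem 3.6* — A nonempty closed convex subset $K$ of a real Hilbert space $H$ with $\dim H\ge2$ is unconditional if and only if one of the following holds:

(a) $K=H$;

(b) $K$ is a closed ball or a segment;

(c) $\dim H=2$ and $K$ is bounded.

In every other case, (2) has no solution for some admissible data with $g=I$ and at most three points in each value of $A$. If $K$ contains no ray, one can also take $T=I$.

PROOF : Sufficiency is given by Theorems 3.1 and 3.2.

For the converse, Theorem 3.5 covers sets that contain a ray, and in particular all unbounded proper subsets of the plane. So let $\dim H\ge3$, and let $K$ contain no ray and not be a segment. Then $\dim K\ge2$. By Lemma 2.4(a), it suffices to show that if $K$ is not obstructed, it is a ball.

By Lemma 2.4(b), Theorem 3.4 applies to $K_E$ for every three-dimensional subspace $E$. Let $h$ be the support function of $K$.

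Suppose that no $K_E$ is a ball of positive radius. If $\langle n,\cdot\rangle$ is constant on $K$ whenever $h(n)<\infty$, then $K$ is an affine subspace and contains a ray. Otherwise, choose $n$ with $h(n)<\infty$ and $\langle n,\cdot\rangle$ nonconstant on $K$. Choose $d$ so that the projection of $K$ onto $\operatorname{span}\{n,d\}$ is two-dimensional.

Let $h(n')<\infty$, and let $E$ contain $n,d,n'$. Then $K_E$ contains a plane, which must be orthogonal to both $n$ and $n'$. So $n'$ is parallel to $n$. Hence $K$ is a slab or a half-space, and again contains a ray.

Therefore some $K_E$ is a ball of radius $r>0$. Fix a two-dimensional subspace $E_0\subset E$. For each three-dimensional $E'\supset E_0$, the closed projection of $K_{E'}$ onto $E_0$ is a disc of radius $r$. By Theorem 3.4, $K_{E'}$ is a ball of radius $r$.

Thus $K$ has width $2r$ in every direction. In particular $K$ is bounded, and all its three-dimensional projections are balls of radius $r$. The function $h-r|\cdot|$ is then linear on every three-dimensional subspace, so it is a bounded linear functional on $H$. Hence $K$ is a ball. ∎

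*Remark 3.2* : For compact $K\subset\mathbb R^n$, the number three cannot be lowered. O'Neill [5] proved that a Hausdorff-continuous self-mapping of a closed cell with one or two points in each value has a fixed point. If $A$ has at most two points in each value, his theorem applies to

$$y\mapsto P_K\big(y-TG^{-1}y+A(G^{-1}y)\big)$$

and gives a solution of (2).

The constants in the counterexamples of Theorem 3.6 depend on $K$. For polyhedra in dimension at least four, we can say where failure begins. Let $0\le\gamma<\alpha\le\beta$, define $\phi,\chi\in[0,\pi/2)$ by $\cos\phi=\alpha/\beta$ and $\sin\chi=\gamma/\beta$, and put

$$\mu^*=\cos(\phi+\chi)=\frac{\alpha\sqrt{\beta^2-\gamma^2}-\gamma\sqrt{\beta^2-\alpha^2}}{\beta^2}>0.$$

*Theorem 3.7* — Let $g=I$.

(a) If the data are admissible and $\mu<\mu^*$, then (2) is solvable for every $K$. Algorithm 3.1 of [2], with $\rho=\mu^*/\sqrt{\beta^2-\gamma^2}$, converges to a solution.

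(b) Let $K\subset\mathbb R^n$, $n\ge4$, be a polyhedron with a two-dimensional face, possibly $K$ itself. If $\gamma>0$ and $\mu^*<\mu<1$, then (2) has no solution for some admissible data with the constants $\alpha,\beta,\gamma,\mu$.

PROOF : (a) The algorithm is

$$z_j=x_j-\rho(Tx_j-v_j),\qquad x_{j+1}=m(x_j)+P_K(z_j-m(x_j)),$$

where $v_j\in A(x_j)$ and the selections satisfy $|v_{j+1}-v_j|\le\gamma|x_{j+1}-x_j|$. Since $\rho\beta=\cos\phi-\sin\phi\tan\chi$, we have

$$k(\rho)=\frac{\sin\phi+\sin\chi\cos(\phi+\chi)}{\cos\chi}=\sin(\phi+\chi).$$

Put $a=z_j-z_{j-1}$ and $b=m(x_j)-m(x_{j-1})$. As $2P_K-I$ is nonexpansive,

$$|x_{j+1}-x_j|\le\frac{|a+b|+|a-b|}2\le\sqrt{|a|^2+|b|^2}\le\sqrt{1-\mu^{*2}+\mu^2}\;|x_j-x_{j-1}|.$$

Thus $x_j$ and $v_j$ converge, and their limits satisfy (2).

(b) After a translation, which is absorbed in $m$, the origin lies in the relative interior of the face. Let $V$ be the span of the face. The cone $N_K(0)$ has an interior point $\nu$ relative to $V^\perp$. Choose a plane $V'\subset V^\perp$, and identify $V\oplus V'$ with $\mathbb C^2=\mathbb R^2\oplus i\mathbb R^2$.

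Take $0<\chi_0<\chi$ with $\cos(\phi+\chi_0)<\mu$. Put $\psi=\pi/2-\phi-\chi_0$ and $\gamma_0=\beta\sin\chi_0<\gamma$. On $\mathbb C^2$, let

$$T=\beta e^{i\phi},\qquad G=I-m=(\cos\psi)e^{-i\psi}.$$

On the orthogonal complement, let $T=\alpha I$ and $m=0$. Then $\|m\|=\sin\psi<\mu$.

Since $\phi+\psi<\pi/2$, the operator $TG^{-1}$ is strongly monotone. Hence, for each $v$, at most one $x$ satisfies $v-Tx\in N_K(Gx)$. If $v=\nu+c$, with $c\in V$ and $|c|\le r$ for a small $r>0$, this point is $x=e^{i\psi}c/\gamma_0$. Indeed, $Gx$ is then a small vector in $V$, and $v-Tx=\nu-i(\cot\chi_0)c$.

We now use a circle with a moving gap, in the spirit of [7]. For $z\in V$, let $\Gamma(z)$ be the unit circle of $V$ with an open arc removed. The arc has centre $z/|z|$ and angular half-width $\varepsilon\big(\varepsilon-\big||z|-1\big|\big)_+$, so nothing is removed unless $|z|$ is near $1$.

The mapping $\Gamma$ has no fixed point. Its Lipschitz constant is at most $(1-\varepsilon)^{-1}+\varepsilon$, which is below $\gamma/\gamma_0$ for small $\varepsilon$. So

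$$A(x)=\nu+r\,\Gamma\big(\gamma_0r^{-1}P_V(e^{-i\psi}P_{V\oplus V'}x)\big)$$

is $\gamma$-Lipschitz. A solution of (2) would have $v=\nu+c$ with $|c|=r$ and $x=e^{i\psi}c/\gamma_0$. Then $c/r\in\Gamma(c/r)$, which is impossible. ∎

*Remark 3.3* : For $\gamma=0$, the bound in (a) is the condition $\mu<\alpha/\beta$ of [4, 8]. Part (b) shows that, once $\gamma>0$, the general threshold cannot be raised even for a fixed compact box in $\mathbb R^4$. For single-valued $A$, Brouwer's theorem would give a solution on that box for all $\mu<1$.

## 4. CONCLUDING REMARKS

We have determined all closed convex sets for which Ding's joint condition can be replaced by the two separate inequalities of Definition 2.1. For balls, segments and bounded subsets of a two-dimensional space, a one-parameter continuation finds a solution. Every other bounded set has a three-dimensional projection on which a contraction with at most three values avoids all solutions. Every unbounded proper subset also admits a counterexample.

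Two quantitative questions are not settled here. One is the borderline case $\mu=\mu^*$ in Theorem 3.7. The other is the exact range of constants for other sets that are not unconditional, such as ellipsoids or polytopes in $\mathbb R^3$.

## REFERENCES

1. D. Chan and J. S. Pang, The generalized quasi-variational inequality problem, *Math. Oper. Res.* **7** (1982), 211–22.
2. X. P. Ding, A new class of generalized strongly nonlinear quasivariational inequalities and quasicomplementarity problems, *Indian J. Pure Appl. Math.* **25** (1994), 1115–28.
3. S. B. Nadler Jr., Multi-valued contraction mappings, *Pacific J. Math.* **30** (1969), 475–88.
4. Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.* **31** (2011), 1383–96.
5. B. O'Neill, Induced homology homomorphisms for set-valued maps, *Pacific J. Math.* **7** (1957), 1179–84.
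6. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
7. W. L. Strother, On an open question concerning fixed points, *Proc. Amer. Math. Soc.* **4** (1953), 988–93.
8. G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, *Calc. Var. Partial Differential Equations* **59** (2020); arXiv:1909.02934.
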